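# Mixture of Experts for Feature Acquisition in Batch: Beating an Arbitrary Partition Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In batch feature acquisition, a few observed features decide which further features are bought, all at once. A mixture of experts does this by splitting the instances into $B$ buckets and giving each bucket its own feature subset. Existing work draws the buckets from random hyperplanes and fills the subsets greedily. We show that, in the worst case, no efficient method does better unless P = NP. Greedy selection on an arbitrary partition attains a fraction $1/B$ of the optimal gain when gains are additive, and $1-e^{-1/B}$ when they are submodular. For every fixed $B\ge2$, improving either ratio by any constant is NP-hard, even with any larger constant number of buckets. The additive case is catalog segmentation, so this settles a 1998 question of Kleinberg, Papadimitriou and Raghavan. Our main step shows that it is NP-hard to tell whether a hypergraph is a very accurate sampler or has many edges inside a small set.

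## 1 Introduction

A clinic that must order all laboratory tests in one visit will usually keep a few standard panels, and pick one from the patient's symptoms. Designing the panels involves two coupled decisions: which patients share a panel, and which tests each panel contains.

Asgaonkar, Jain and De (2024) take this approach in GENEX. They hash the observed features into $B$ buckets with random hyperplanes, and then greedily select a feature subset for each bucket. The partition ignores labels, yet it outperforms K-means and Gaussian mixtures in their experiments. Their guarantee holds inside one fixed bucket. It leaves open whether an algorithm that optimizes the partition could come closer to the best mixture.

### 1.1 Prior work and its limitations

With additive gains, the joint problem is *catalog segmentation* (Kleinberg, Papadimitriou and Raghavan 1998). The ratio $1/B$ is trivial, and those authors asked whether it can be improved, already for $B=2$. Dodis, Guruswami and Khanna (1999) improved it when a subset may hold half of all features.

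Feige (2002) excluded an approximation scheme under an average-case hypothesis on random 3SAT. Saket (2010) did so assuming that NP has no randomized subexponential algorithms, using the quasi-random PCP of Khot (2006). The recent adaptation of that PCP by Hair and Sahai (2026) still takes superpolynomial time. These results need assumptions stronger than P ≠ NP, and they do not locate the threshold.

### 1.2 Our contributions

**Exact thresholds.** Unless P = NP, the best ratio is $1/B$ for additive gains and $1-e^{-1/B}$ for monotone submodular gains (Theorem 5). Random hyperplanes followed by greedy selection attain both.

**Hardness of recognizing samplers.** The additive threshold follows from a gap theorem for hypergraphs (Theorem 4). The reduction is deterministic and takes polynomial time.

**An inverse theorem under rescaling.** For the rescaling-invariant functions that arise in the reduction, the Gowers norm detects only invariant polynomials (Theorem 3). This eliminates partitions that exploit the geometry of the instance without encoding a solution.

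Appendix B credits the ideas that we borrow, and Appendix C contains all proofs.

## 2 Problem formulation

**Notations and problem setup.** A *context* $c\in\Omega$ is a value of the observed features. Acquiring a subset $U$ of the other features in context $c$ yields a gain $G_c(U)$, with $G_c(\emptyset)=0$.

Gains are *binary additive* if $G_c(U)=|U\cap N_c|$ for a set $N_c$ of useful features. They are *coverage* gains if each context has its own set of elements, each feature covers some elements, and $G_c(U)$ counts the elements of $c$ covered by $U$. Binary additive gains are coverage gains, and coverage gains are monotone submodular. Instances are listed explicitly.

**Problem statement.** Given a budget $q_{\max}$, choose a partition $D_1,\dots,D_B$ of $\Omega$ and subsets with $|U_b|\le q_{\max}$ to maximize
$$\sum_{b\in[B]}\sum_{c\in D_b}G_c(U_b).\tag{1}$$
Write $\mathrm{OPT}_B$ for the optimum.

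**Proposition 1.**

1. For every coverage instance there is a data distribution on which (1) is proportional to the drop in cross-entropy loss achieved by Bayes-optimal experts.
2. Take any partition and run greedy selection in each bucket. The value is at least $(1-e^{-1/B})\mathrm{OPT}_B$ for monotone submodular gains, and at least $\mathrm{OPT}_B/B$ for nonnegative additive gains.

Generated features are random functions of features already seen, so they do not change the loss in part 1.

**Bottlenecks.** A matching hardness result for additive gains faces three obstacles.

1. *Sparse cuts.* If an instance splits into loosely connected regions, each expert can serve one region without solving anything.
2. *Concentrated budgets.* Products do not amplify a weak gap, because a solution can concentrate its whole bias on one factor.
3. *Spurious structure.* Tests with many linear relations give large gaps, but linear functions of the query positions also pass them.

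## 3 Proposed approach

We build a game on an expanding family of blocks, which addresses bottleneck 1. We query it on grids that have far more points than degrees of freedom, which addresses bottleneck 2. Drawing the grids in homogeneous coordinates addresses bottleneck 3.

Fix a prime $p>50$ and put $\omega=e^{2\pi i/p}$. Let $\mathbb F$ be a field whose size $Q$ is an even power of $p$. The constant $Q$ is chosen last. By $o(1)$ we mean a quantity that tends to zero as $Q\to\infty$, uniformly in the input formula.

Let $R=\mathbb F\otimes_{\mathbb F_p}\mathbb F$, and write $t$ for $t\otimes1$ and $\bar t$ for $1\otimes t$. Each $r\in R$ has a tensor rank $\operatorname{rk}r$ over $\mathbb F_p$. Multiplication by a nonzero $t\,\overline{t'}$ preserves this rank. Vectors over $R$ carry the nondegenerate pairing $\langle\alpha,s\rangle=\sum_j(\mathrm{Tr}\otimes\mathrm{Tr})(\alpha_js_j)\in\mathbb F_p$.

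A function $\mathbb F^3\to R$ has *degree at most* $w=(w_1,w_2,w_3)$ if it is a polynomial over $R$ in $t_1,t_2,\bar t_3$ with these individual degree bounds. Lagrange interpolation holds, with coefficients of the form $t\,\overline{t'}$. Hence a nonzero polynomial of bounded degree vanishes on an $O(1/Q)$ fraction of points. We use four *weights*:
$$w\in\{(2,2,2),\ (0,2,2),\ (2,0,2),\ (2,2,0)\}.$$

### 3.1 A game on blocks

A *block system* has three parts.

- An $\mathbb F$-space $H$ and nonzero directions $y_1,\dots,y_k\in H$. Every nonzero linear functional on $H$ vanishes on at most a fraction $\lambda=o(1)$ of the directions. A *point* is $z=(x,x',x'')\in H^3$. A *block* is an index $a$ together with a coset of $(\mathbb Fy_a)^3$, parametrized by $t\in\mathbb F^3$ from a fixed origin.
- An alphabet $\Sigma=R^{n_0}$ and an $R$-linear map $Z:\Sigma\to R$.
- For each block and weight $w$, an $n_w\times n_0$ matrix $\Lambda_w(t)$ with entries of degree at most $(2,2,2)$, where $n_w=O(n_0)$. The matrix $\Lambda_{(2,2,2)}$ is the identity with the row $Z$ appended.

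A *local word* on a block is a map $\sigma$ from the block to $\Sigma$ such that $\Lambda_w\sigma$ has degree at most $w$ for every $w$.

In the *$L$-game*, one prover receives a uniform block and answers a local word $\sigma$. The other receives a uniform point $z$ of that block and answers a symbol $s\ne0$ with $\operatorname{rk}Z(s)\le L$. They win if $\sigma(z)=s$.

**Theorem 2.** There is an absolute constant $\varepsilon_0>0$ with the following property. For every $L$ and all large $Q$, a 3CNF formula can be mapped in polynomial time to a block system, with $|H|$ and $|\Sigma|$ polynomial, such that:

- If the formula is satisfiable, some $\Phi:H^3\to\Sigma$ is a local word on every block and is nonzero on a $1-o(1)$ fraction of points. Moreover, $Z(\Phi(z))=\psi(x')\overline{\psi(x'')}$, where $\psi:H\to\mathbb F$ is affine along every $y_a$.
- Otherwise, the $L$-game has value at most $1-\varepsilon_0$.

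### 3.2 Functions invariant under rescaling

We work with $m$ copies at once, and all products are taken copy by copy. Put
$$\mathbb A=\mathbb F^m,\qquad A_w=(R^{n_w})^m,\qquad \mathcal V=(\mathbb A^2)^3\times\prod_wA_w .$$
Write an element of $\mathcal V$ as $(u,\alpha)$ with $u=(u_1,u_2,u_3)$. For $c\in\mathbb A^3$, let $c^w=c_1^{w_1}c_2^{w_2}\bar c_3^{\,w_3}$. A function on $\mathcal V$ is *invariant* if, for every unit $c$, it is unchanged by
$$u_b\mapsto c_bu_b,\qquad\alpha_w\mapsto c^{-w}\alpha_w .$$

A *standard polynomial* has the form $P(u,\alpha)=\sum_w\langle\alpha_w,\sigma_w(u)\rangle$. Here copy $i$ of $\sigma_w$ is a vector of polynomials over $R$ in copy $i$ of $u_1,u_2,\bar u_3$, homogeneous of degrees $w_1,w_2,w_3$. Standard polynomials are invariant, form an $\mathbb F_p$-space, and have degree at most 7 over $\mathbb F_p$.

Write $\hat f(P)=\mathbb E[f\omega^{-P}]$, and let $\|\cdot\|_{U^8}$ be the Gowers norm.

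**Theorem 3.** For every $\kappa>0$ there is $M=M(p,\kappa)$ such that the following holds for every $m$ and all $Q\ge Q_0(p,\kappa,m)$. Every invariant $f:\mathcal V\to[0,1]$ admits a set $\mathcal S\ni0$ of at most $M$ standard polynomials with
$$\Big\|f-\sum_{P\in\mathcal S}\hat f(P)\,\omega^P\Big\|_{U^8}\le\kappa .$$

Since $M$ does not depend on $m$, we can choose the number of copies afterwards.

### 3.3 The hypergraph

The vertex set is $V=(H^3\times\Sigma)^m$. For a tuple $\mathbf B$ of $m$ blocks, define $\pi_{\mathbf B}:\mathcal V\to V$ as follows. If the first entry $\nu_b$ of each $u_b$ is a unit, write $u_b=(\nu_b,\nu_bt_b)$. Then $t$ selects a point $z$ of $\mathbf B$, and we set
$$\pi_{\mathbf B}(u,\alpha)=\Big(z,\ \sum_w\Lambda_w(t)^{\top}\nu^w\alpha_w\Big).\tag{2}$$
Otherwise $u$ is *degenerate*, and we set $\pi_{\mathbf B}(u,\alpha)=0$. This map is invariant.

For $v\in\mathcal V$ and $r\in R$, let $v\oplus_ir$ be $v$ with $r$ added to the $Z$-entry in copy $i$ of $\alpha_{(2,2,2)}$.

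> **Algorithm 1: Sampling an edge, with grid side $\rho$**
>
> 1. Draw $m$ independent uniform blocks $\mathbf B$ and a uniform $i\in[m]$.
> 2. Draw independent uniform seeds $\xi_{l,j}\in\mathcal V\times\mathbb F$ for $l\in[8]$ and $j\in[\rho]$.
> 3. For $\mathbf j\in[\rho]^8$, put $(v_{\mathbf j},\beta_{\mathbf j})=\sum_l\xi_{l,j_l}$.
> 4. List the vertices $\pi_{\mathbf B}(v_{\mathbf j}\oplus_i\beta_{\mathbf j}\overline{\beta'})$ for all $\mathbf j$ and all $\beta'\in\mathbb F$, under all permutations of the $m$ copies.

After tagging repeated entries to make them distinct, we obtain the following.

**Theorem 4 (Sampling gap).** For every $\varepsilon>0$ there are $\delta>0$, an integer $\Delta$, and a polynomial-time map from 3CNF formulas to $\Delta$-uniform multi-hypergraphs $(V,E)$ such that:

- If the formula is satisfiable, some set of at most $\varepsilon|V|$ vertices contains at least $\delta|E|$ edges.
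- Otherwise, for every $f:V\to[0,1]$, at most $\varepsilon\delta|E|$ edges $e$ satisfy $\mathbb E_{v\in e}f(v)>\mathbb Ef+\varepsilon$.

### 3.4 Characterization of the optimization task

**Theorem 5 (Exact thresholds).** Fix $B'\ge B\ge2$ and $\varepsilon>0$. Given an instance and a number $W$, it is NP-hard to distinguish $\mathrm{OPT}_B\ge(1-\varepsilon)W$ from

1. $\mathrm{OPT}_{B'}\le(1/B+\varepsilon)W$, for binary additive gains;
2. $\mathrm{OPT}_{B'}\le(1-e^{-1/B}+\varepsilon)W$, for coverage gains.

Both ratios in Proposition 1 are therefore optimal unless P = NP. This holds even when the algorithm may use $B'$ experts against a benchmark with $B$. For two catalogs, the threshold is exactly $1/2$.

## 4 Conclusion

We determined how well the buckets and feature subsets of a mixture of experts can be optimized jointly. The best partition can be worth almost $B$ times as much as a single expert. Yet, unless P = NP, no efficient algorithm has a better worst-case ratio than greedy selection on an arbitrary partition. A stronger guarantee for learned routing must therefore use further assumptions on the data.

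# Appendix

## A Limitations

**(1)** The results concern worst-case instances. Learned routing may still help on a given dataset.

**(2)** The ratios measure the reduction in loss, rather than the loss that remains.

**(3)** The number of buckets is fixed. The polynomial degree of the reduction is very large, and we do not estimate it.

## B Additional discussion of related work

**Quasi-random PCPs.** The plan of making queries look independent on unsatisfiable inputs is Khot's (2006). Saket (2010) applied it to segmentation. Grid tests analyzed by Gowers norms follow Samorodnitsky and Trevisan (2009). Permuting the copies follows Raghavendra, Steurer and Tulsiani (2012).

**Codes.** Mao (2026) builds Cayley expanders from minors that are affine along rank-one directions taken from algebraic curves. Our blocks use the same device. Our self-correction iterates the argument of Rubinfeld and Sudan (1996) over small-bias directions, which Ben-Sasson et al. (2003) used in low-degree testing.

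**Rank.** Using noise to suppress labels of high rank follows Khot and Saket (2014). We claim no novelty for Lemma 6. It is the flat extension argument of Curto and Fialkow (1996), and Guruswami, Ren and Tang (2026) use moment matrices for such a gap in characteristic two.

## C Proofs of the technical results

### C.1 Proof of Proposition 1

(1) Draw an element $e$ uniformly from all elements, and let the observed features encode its context. Give every element an independent fair bit. A feature reveals the bits of the elements it covers. The label is $e$ together with its bit. The Bayes loss is the entropy of $e$ given its context, plus $\ln2\cdot\Pr[e\text{ is uncovered}]$.

(2) Let $U^*$ be the union of the optimal subsets. Then $|U^*|\le Bq_{\max}$ and $\sum_cG_c(U^*)\ge\mathrm{OPT}_B$. For a bucket $D$, put $G_D=\sum_{c\in D}G_c$. By submodularity, each greedy step closes at least a $1/(Bq_{\max})$ fraction of the gap to $G_D(U^*)$. So greedy reaches $(1-e^{-1/B})G_D(U^*)$. In the additive case it takes the heaviest features and reaches $G_D(U^*)/B$. Sum over the buckets. ∎

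### C.2 Proof of Theorem 2

**Lemma 6.** For fixed $p$ and $L\ge1$, a 3CNF formula can be mapped in polynomial time to a subspace $\mathcal X\subseteq\mathbb F_p^{n\times n}$ with the following property. If the formula is satisfiable, $\mathcal X$ contains a nonzero matrix $\theta\theta^\top$. Otherwise, every nonzero member has rank greater than $L$.

*Proof.* Work with polynomials modulo the relations $X_i^2=X_i$, and let $\mathcal P_j$ be those of degree at most $j$. Each clause gives a $g\in\mathcal P_3$ that vanishes exactly when the clause holds. Consider the linear functionals $\mathcal L$ on $\mathcal P_{8L}$ that vanish on every $g\mathcal P_{8L-3}$. Let $\mathcal X$ consist of the matrices of the forms $\mathcal L(hh')$ on $\mathcal P_{4L}$. Evaluation at a satisfying assignment gives $\theta\theta^\top$.

Suppose a nonzero member has rank at most $L$, and let $r_j$ be its rank on $\mathcal P_j$. Take a monomial of least degree $d$ on which $\mathcal L$ is nonzero. Its divisors of degrees $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$ index a scaled permutation submatrix. Hence $d\le\binom d{\lfloor d/2\rfloor}\le L$, and so $r_L\ge1$. It follows that $r_j=r_{j+3}>0$ for some $j\le4L-3$.

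Let $Y\neq0$ be $\mathcal P_{j+3}$ modulo the radical of the form on that space. Then $\mathcal P_j$ maps onto $Y$. Define $M_i[h]=[X_ih]$ for $h\in\mathcal P_{j+2}$. This is well defined, because $[h]=0$ gives $\mathcal L(X_ihh')=0$ for all $h'\in\mathcal P_j$.

Applying the $M_i$ to classes from $\mathcal P_j$ shows that they commute, are idempotent, and satisfy $g(M)=0$ for every clause. The eigenvalues of a common eigenvector form a satisfying assignment. ∎

**Directions.** Take $\mathcal X$ from Lemma 6. Choose an even $D=O(\log n)$ with $\binom D{D/2}\ge n^2$, and put $\ell=\sqrt Q$.

For each $j\ge1$ there is a function field over $\mathbb F$ of genus at most $\ell^j$, with a rational place $P_\infty$ and $k=\ell^j(\ell-1)$ further rational places (Garcia and Stichtenoth 1996). Its one-point codes are constructible in polynomial time (Shum et al. 2001). Take the least $j$ with $\ell^j\ge D$, so that $k\le QD$.

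By Riemann–Roch, there is a $D$-dimensional space of functions that contains 1 and has poles only at $P_\infty$, of order at most $2\ell^j$. Evaluating a basis at the $k$ places gives nonzero vectors $v_1,\dots,v_k\in\mathbb F^D$. After reordering and changing basis, $v_1,\dots,v_D$ are the unit vectors.

Let $C$ be the space of words $(g(v_a))_{a\in[k]}$, where $g$ has total degree at most 5. Counting poles shows that a nonzero word has at most $\lambda k$ zeros, with $\lambda=10/(\ell-1)$.

Put $y_a=v_av_a^\top$, and let $H$ be the span of these matrices. A nonzero functional on $H$ gives a nonzero word of $C$, so the directions have the required property. Also, $|H|\le Q^k$ is polynomial.

**Minors.** Let $\mu_1,\dots,\mu_{n^2}$ be distinct principal minors of order $D/2$ of a generic $D\times D$ matrix $x$. Let $\mu_j^*$ be the complementary principal minors.

All minors are affine along each rank-one direction $y_a$. The $\mu_j$ are linearly independent on $H$, since $H$ contains all diagonal matrices. Reading off the coefficient of $x_{11}\cdots x_{DD}$ gives
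$$\partial_{11}\cdots\partial_{DD}(\mu_j\mu_{j'}^*)=\mathbf 1[j=j'].\tag{3}$$

For a basis $(X^j)$ of $\mathcal X$, define
$$Z_j(x',x'')=\sum_{b,b'}X^j_{bb'}\,\mu_b(x')\overline{\mu_{b'}(x'')},$$
$$K(z)=\sum_j\mu_j^*(x)\big(\mu_j(x'),Z_j(x',x'')\big),\qquad K'(z)=\sum_j\mu_j^*(x')\mu_j(x).$$

**Alphabet and local words.** A *track* with values in $R^r$ is a pair $\phi_1,\phi_2\in C\otimes_{\mathbb F}R^r$. Put $F_i=\phi_1(i)$ for $1\le i\le D$, and call $F_D$ the *output*. Given an *input* $F_0\in R^r$, also put
$$\phi_0(a)=\sum_{i=1}^Dv_a(i)F_{i-1}.$$

A symbol consists of two tracks. The first has values in $R^2$ and output $(A',Z)$. The second has values in $R$ and output $A$. At the point $z$, their inputs are defined to be $A\,K(z)$ and $A'K'(z)$, respectively. Thus $n_0\le6k$, and $|\Sigma|$ is polynomial.

On a block with index $a$, the rows of $\Lambda_{(0,2,2)}$ compute, for the first track,
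$$\phi_2(a),\qquad\phi_1(a)-t_1\phi_2(a),\qquad\phi_0(a)-t_1\phi_1(a)+\tfrac12t_1^2\phi_2(a).\tag{4}$$
The rows of $\Lambda_{(2,0,2)}$ compute the same expressions for the second track with $t_2$ in place of $t_1$, and also $A$. The single row of $\Lambda_{(2,2,0)}$ computes $A$.

In a local word, the expressions (4) do not depend on $t_1$. So $\phi_0(a)$ is quadratic in $t_1$, with derivatives $\phi_1(a)$ and $\phi_2(a)$. Put $\nabla_a\Psi(x)=\frac12(\Psi(x+y_a)-\Psi(x-y_a))$, acting on $x$ for the first track and on $x'$ for the second. Every local word satisfies
$$\phi_1(a)=\nabla_a\phi_0(a),\qquad\phi_2(a)=\nabla_a\phi_1(a),\qquad A\big(z+(0,ty_a,t'y_a)\big)=A(z)\tag{5}$$
for all $t,t'\in\mathbb F$.

**Completeness.** Write $\theta\theta^\top=\sum_j\gamma_jX^j$. Put $A=\sum_j\gamma_j\mu_j(x)$ and $A'=\sum_j\gamma_j\mu_j(x')$. In the first track, take formal derivatives in $x$:
$$F_0=AK,\qquad F_i=\partial_{ii}F_{i-1},\qquad\phi_r(a)=\sum_iv_a(i)\,\partial_{y_a}^{\,r}F_{i-1}.$$
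Define the second track in the same way with $x'$.

Each $\phi_r(a)$ has degree $1+2r\le5$ in $v_a$, and $\phi_1(i)=F_i$. So these are tracks. By (3), their outputs are $(A',\psi(x')\overline{\psi(x'')})$ and $A$, where $\psi=\sum_b\theta_b\mu_b$.

Formal derivatives do not increase the degree along any direction. Hence all entries have degree at most $(2,2,2)$ on each block, and Taylor's formula gives the conditions on (4). Since $A\not\equiv0$, property (D) below shows that the symbol is nonzero on a $1-o(1)$ fraction of points.

**Expansion and distance.** Fix $\mathcal A\subseteq[k]$ with $|\mathcal A|\ge k/2$, and call a block *good* if its index lies in $\mathcal A$. Draw $h$ uniformly from $(\mathbb Fy_a)^3$ for a uniform $a\in\mathcal A$. Put $\mathsf Wb(z)=\mathbb E_hb(z+h)$. Characters diagonalize $\mathsf W$, and its nontrivial eigenvalues lie in $[0,2\lambda]$. This gives:

> **(D)** A nonzero function that has bounded degree on every good block is nonzero on a $1-o(1)$ fraction of points.

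Indeed, if $b$ is the indicator of its support, then $(1-o(1))\mathbb Eb\le\mathbb E[b\,\mathsf Wb]\le(\mathbb Eb)^2+2\lambda\mathbb Eb$.

**Self-correction.** Suppose the provers win with probability above $1-\varepsilon_0$. Let $\Phi$ be the point prover's strategy. Let $\mathcal A$ be the set of indices on which they lose with probability at most $2\varepsilon_0$. By Markov's inequality, $|\mathcal A|\ge k/2$.

A *test* is an $R$-linear combination $T$ of at most 28 translations from a single $(\mathbb Fy_a)^3$, with $a\in\mathcal A$, that annihilates degree $(2,2,2)$ on blocks of index $a$. Let $\eta=\max_T\Pr_z[T\Phi(z)\ne0]$. A union bound gives $\eta\le56\varepsilon_0$.

Let $\tau_{h_b}$ translate the $b$-th variable by $h_b$, and put
$$E_h=\prod_{b=1}^3(3\tau_{h_b}-3\tau_{2h_b}+\tau_{3h_b}).$$
Then $1-E_h$ is a test, and each of the 27 shifts in $E_h$ is distributed as $h$.

Let $\Phi'(z)$ be a most likely value of $E_h\Phi(z)$, and let $b(z)=\Pr_h[E_h\Phi(z)\ne\Phi(z)]$. Then $\mathbb Eb\le\eta$ and $\Pr[\Phi'\ne\Phi]\le2\eta$. For independent $h,h'$, comparing both values with $E_hE_{h'}\Phi(z)$ gives
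$$\Pr_h[E_h\Phi(z)\ne\Phi'(z)]\le\Pr_{h,h'}[E_h\Phi(z)\ne E_{h'}\Phi(z)]\le54\,\mathsf Wb(z).$$

Let $T$ be a test with shifts $g_j$, and put $b_T=\mathbf 1[T\Phi\ne0]$. Since $TE_h=E_hT$, the event $T\Phi'(z)\ne0$ forces
$$54\sum_j\mathsf Wb(z+g_j)+27\,\mathsf Wb_T(z)\ge1.$$
By the second moment, this has probability at most $1539^2(\eta^2+4\lambda^2\eta)$. That is at most $\eta/2$ once $\varepsilon_0$ and $\lambda$ are below absolute constants.

Iterating yields a table $\Phi^*$ that passes every test and differs from $\Phi$ on at most a $4\eta$ fraction of points. By interpolation from 27 points, $\Phi^*$ has degree at most $(2,2,2)$ on every good block.

For $a\in\mathcal A$, each identity in (5) involves at most three points of a block. So $\Phi^*$ satisfies it at a $1-O(\varepsilon_0)$ fraction of points. The difference of the two sides has bounded degree on all good blocks. By (D), the identity therefore holds everywhere. The directions in $\mathcal A$ span $H$, so $A$ depends only on $x$.

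**Following a track.** Let $\mathcal N$ be an $\mathbb F$-space of functions on $H^3$ that is closed under translating a track's variable. We claim that if $\mathcal N$ contains that track's input $F_0$, then it contains every $F_i$.

Work modulo $\mathcal N$. Let $\mathcal M$ be the $\mathbb F[H]$-module generated by $F_1,\dots,F_D$, and let $\mathfrak m$ be the augmentation ideal of $\mathbb F[H]$. Since $\nabla_a\in\mathfrak m$, (5) gives $\phi_1(a)\in\mathfrak m\mathcal M$ for $a\in\mathcal A$.

A word of $C$ is determined linearly by its entries in $\mathcal A$. So $F_i=\phi_1(i)\in\mathfrak m\mathcal M$, and $\mathcal M=\mathfrak m\mathcal M$. The ideal $\mathfrak m$ is nilpotent, because its finitely many commuting generators satisfy $(\tau_h-1)^p=0$. Hence $\mathcal M=0$, which proves the claim.

Taking $\mathcal N=0$ and using (5), a track with zero input vanishes entirely. So $A'\equiv0$ would make the second track vanish, and then the first. This is impossible, because $\Phi$ is nowhere zero. By (D), $A'$ is nonzero on a $1-o(1)$ fraction of points.

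Next, let $\mathcal N$ consist of the functions that, for each fixed $x$, lie in the $R$-span of the pairs $(\mu_j(x'),Z_j)$. It contains the input $A(x)K$. Hence
$$(A',Z)=\sum_j\gamma_j(x)\big(\mu_j(x'),Z_j(x',x'')\big),$$
and $\gamma(x)\ne0$ for a $1-o(1)$ fraction of $x$.

**Rank.** Fix such an $x$, and view $X=\sum_j\gamma_j(x)X^j$ as a tensor in $\mathbb F^n\otimes_{\mathbb F_p}\mathbb F^n$. Applying a suitable product of two $\mathbb F_p$-linear functionals to each entry gives a nonzero member of $\mathcal X$.

Suppose the formula is unsatisfiable. Then $X=\sum_{i=1}^rf_i\otimes g_i$ with $r>L$, where both families are $\mathbb F_p$-independent. Identify $f\in\mathbb F^n$ with the function $\sum_bf_b\mu_b$, so that $Z=\sum_if_i(x')\overline{g_i(x'')}$.

By (D), every nontrivial combination of the $f_i$, or of the $g_i$, vanishes with probability $o(1)$. For uniform $\beta,\beta'\in\mathbb F$, it follows that
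$$\mathbb E\,p^{-\operatorname{rk}Z}=\mathbb E\,\omega^{\sum_i\mathrm{Tr}(\beta f_i(x'))\,\mathrm{Tr}(\beta'g_i(x''))}\le\Pr\big[\forall i:\mathrm{Tr}(\beta f_i(x'))=0\big]+o(1)\le p^{-r}+o(1).$$
So $\operatorname{rk}Z(\Phi^*)\le L$ on at most a $1/p+o(1)$ fraction of points. But $\Phi$ obeys this rank bound everywhere, and it agrees with $\Phi^*$ on a $1-O(\varepsilon_0)$ fraction. This is a contradiction. ∎

### C.3 Proof of Theorem 3

For a multilinear form $T$ over $\mathbb F_p$, let $\operatorname{bias}T=\mathbb E\,\omega^T$. This is the probability that fixing all arguments but one leaves the zero functional. Hence composing any argument with a linear map cannot decrease it.

We use four known results. No constant in them depends on the dimension.

- **Inverse theorem** (Tao and Ziegler 2010). If $|f|\le1$ and $\|f\|_{U^8}\ge\kappa$, then $|\hat f(P)|\ge\delta(p,\kappa)>0$ for some polynomial $P$ of degree at most 7.
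- **Sums** (Lovett 2019). $\operatorname{bias}(T+T')\ge\operatorname{bias}T\cdot\operatorname{bias}T'$.
- **Bias and rank** (Green and Tao 2009). Let $P$ have degree at most $j<p$, and let $T_P$ be its $j$-linear derivative form. If $\operatorname{bias}T_P\ge\delta$, then $P$ is a function of $O_{p,\delta}(1)$ polynomials of degree below $j$.
- **Weil's bound** for multiplicative characters. For fixed $d$, large $Q$ and $c\in\mathbb F^\times$, some $h$ makes all of $c+h,\dots,c+43h$ nonzero $d$-th powers.

**Claim.** If $f$ is invariant, $|f|\le1$, and $|\hat f(P)|\ge\delta$ with $\deg P\le j\le7$, then $|\hat f(P^*)|\ge\delta'(p,\delta)>0$ for some standard $P^*$.

We use induction on $j$. For $j=0$, take $P^*=0$.

Write $T\approx T'$ when $\operatorname{bias}(T-T')$ is at least a positive constant depending only on $p$ and $\delta$. This relation survives bounded sums and linear substitutions.

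It suffices to find a standard $P^*$ of degree at most $j$ with $T_{P^*}\approx T_P$. Indeed, $P-P^*$ is then a function of boundedly many polynomials of lower degree. Expanding that function in characters shows that the invariant function $f\omega^{-P^*}$ correlates with a polynomial of degree below $j$. The induction hypothesis then finishes the proof.

*Step 1: $T_P$ is nearly invariant.* Let $c$ be a unit and $N=\lceil2/\delta^2\rceil$. The phases $\omega^{P\circ c^l}$, for $0\le l\le N$, all have the same correlation with $f$. By Cauchy–Schwarz, two of them have inner product at least $\delta^2/2$ in modulus.

Every polynomial $P'$ of degree at most $j$ satisfies $|\mathbb E\,\omega^{P'}|^{2^j}\le\operatorname{bias}T_{P'}$. So $T_P\circ c^l\approx T_P$ for some $1\le l\le N$. Telescoping gives $T_P\circ c^d\approx T_P$ for $d=N!$.

Split $T_P$ into *pieces* by restricting each argument to one of the seven factors of $\mathcal V$. For a piece $S$, let $c_US$ multiply each $u_b$-argument by $c_b$. Let $c_AS$ multiply each $\alpha_w$-argument by $c^w$. We have shown that
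$$c_US\approx c_AS\tag{6}$$
whenever $c$ is a $d$-th power of a unit.

Both sides are polynomial in $c$, of degree at most 42 over $\mathbb F_p$. Their difference at $c$ is therefore a linear combination of their differences at $c+h,\dots,c+43h$. Applying Weil's bound in each coordinate extends (6) to all units. A second interpolation, through units, extends it to all $c\in\mathbb A^3$.

*Step 2: most pieces are negligible.* In (6), let $c_b$ be a generator of $\mathbb F_p^\times$ and let the other entries be 1. We get $S\approx0$ unless the number of $u_b$-arguments equals the sum of $w_b$ over the $\alpha$-arguments.

Every weight has total at least 4, and $1\le j\le7$. So each remaining piece has exactly one argument $\alpha\in A_w$, and $w_b$ arguments of type $u_b$ for each $b$.

*Step 3: scalars move between arguments.* Take a remaining piece, an index $b$ with $w_b=2$, and $h\in\mathbb A$. Let the operators $h_1,h_2$ multiply the two $u_b$-arguments by $h$. Let $h_0$ multiply $\alpha$ by $h$, or by $\bar h$ if $b=3$. These operators commute.

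Using (6) with $c_b=h$ and with $c_b=1+h$ gives
$$(h_1h_2-h_0^2)S\approx0,\qquad(h_1+h_2-2h_0)S\approx0.$$
Since $(h_1-h_0)^2=h_1(h_1+h_2-2h_0)-(h_1h_2-h_0^2)$, we get $(h_1-h_0)^2S\approx0$. Therefore
$$(h_1^p-h_0^p)S=(h_1-h_0)^pS\approx0.$$
Every element of $\mathbb A$ is a $p$-th power. So $h_1S\approx h_0S$ for all $h$, and likewise $h_2S\approx h_0S$.

*Step 4: exact replacement.* List the $u$-arguments of $S$ as $u^1,\dots,u^r$, where $r\le6$. For $\mathbf h\in\mathbb A^r$, let $[\mathbf h]$ be the product of its entries, with bars on those of type 3. By Step 3, for every $\mathbf h$ the expression
$$S(h^1u^1,\dots,h^ru^r;\alpha)-S(u^1,\dots,u^r;[\mathbf h]\alpha)\tag{7}$$
has bias at least a constant $\eta$ as a form in $(u,\alpha)$.

Average over $\mathbf h$. For at least an $\eta/2$ fraction of tuples $u$, expression (7) has bias at least $\eta/2$ as a form in $(\mathbf h,\alpha)$.

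Draw uniform pairs $u^l_0,u^l_1$ for $l\le r$. By Cauchy–Schwarz, all $2^r$ tuples $u_\epsilon$, $\epsilon\in\{0,1\}^r$, have this property with probability at least $(\eta/2)^{64}$. All the pairs are bases of $\mathbb A^2$ with probability $1-O(m/Q)$. Fix pairs for which both events hold.

Write the $l$-th argument as $h^l_0u^l_0+h^l_1u^l_1$, and define
$$S^*=\sum_{\epsilon\in\{0,1\}^r}S(u_\epsilon;[\mathbf h_\epsilon]\alpha).$$
Then $S-S^*$ is a sum of $2^r$ forms of type (7), so $S^*\approx S$. Each $S(u_\epsilon;\cdot)$ equals $\langle\cdot,s_\epsilon\rangle$ for some $s_\epsilon\in A_w$. The coordinates $h^l_0,h^l_1$ are $\mathbb A$-linear. Hence the restriction of $S^*$ to the diagonal is standard.

Put $S^*=0$ for the negligible pieces, and let $P^*(v)=\frac1{j!}\sum_SS^*(v,\dots,v)$. Then $T_P-T_{P^*}$ is the symmetrization of $\sum_S(S-S^*)$, so $T_{P^*}\approx T_P$. This proves the claim.

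**The decomposition.** Start from the trivial partition $\mathcal B$ of $\mathcal V$. If $\|f-\mathbb E[f|\mathcal B]\|_{U^8}>\kappa/2$, the inverse theorem and the claim give a standard polynomial that correlates with this invariant difference. Refine $\mathcal B$ by its level sets. This raises $\|\mathbb E[f|\mathcal B]\|_2^2$ by a constant, so the process stops after boundedly many steps.

Now $\mathbb E[f|\mathcal B]=\sum_{P\in\mathcal S}a_P\omega^P$, where $\mathcal S$ is the span of the chosen polynomials and $|a_P|\le1$. A nonzero standard $P$ has $\mathbb E\,\omega^P=\Pr_u[\forall w:\sigma_w(u)=0]=O(1/Q)$. Therefore $a_P=\hat f(P)+O(|\mathcal S|/Q)$, and the theorem follows for large $Q$. ∎

### C.4 Proof of Theorem 4

We use parallel repetition in the form given by Dinur and Steurer (2014). Suppose each answer of the first prover allows at most one answer of the second. If the game has value at most $1-\varepsilon_0$, its $m'$-fold repetition has value at most $(1-\varepsilon_0^2/16)^{m'}$, whatever the alphabets.

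**Parameters.** Assume $\varepsilon<1$, and choose constants in the following order.

1. A prime $p>\max(50,2/\varepsilon)$.
2. An integer $\rho$ with $2e^{-\varepsilon^2\rho^8/4}\le\varepsilon\delta$, where $\delta=\frac12p^{-16\rho^7}$.
3. $\kappa=2^{-\rho^8}$, $M=M(p,\kappa/4)$, $\tau=\kappa/(8M)$ and $\zeta=\frac\kappa8(\tau^3/12)^2$.
4. An integer $L_0$ with $p^{-L_0}<\tau^{256}$, and $L=27L_0$.
5. An integer $m'$ with $(1-\varepsilon_0^2/16)^{m'}<\zeta$, and then $m$ with $(1+m'/\tau)/m\le\zeta/2$.
6. A sufficiently large $Q$.

Apply Theorem 2 with rank bound $27L$, and enumerate the polynomially many random choices of Algorithm 1. Each gives a list of $\Delta=\rho^8Q\,m!$ vertices. We first prove the theorem for these lists.

**Completeness.** Take $\Phi$ from Theorem 2, applied copy by copy, and let
$$S=\{(z,\alpha)\in V:\langle\alpha,\Phi(z)\rangle=0\}.$$
This set is closed under permuting the copies. Its density is at most $1/p+o(1)\le\varepsilon$.

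For nondegenerate $v$, (2) shows that the pairing at the vertex $\pi_{\mathbf B}(v\oplus_i\beta\overline{\beta'})$ equals
$$P(v)+P'(v,\beta)\,\mathrm{Tr}\big(\beta'\nu_3^2\psi(x'')\big),\qquad P'(v,\beta)=\mathrm{Tr}\big(\beta\nu_1^2\nu_2^2\psi(x')\big).$$
Here $P$ is standard, and $\nu,x',x''$ refer to copy $i$. Both $P$ and $P'$ have degree at most 7 over $\mathbb F_p$.

On a sum of eight seeds, every monomial of degree at most 7 omits one seed. So the values of each polynomial on the grid lie in a space of dimension at most $8\rho^7$.

With probability $1-o(1)$, the $u$-parts of the seeds make no grid point degenerate. Given these parts, the grid values are linear in the remaining parts. They therefore all vanish with probability at least $p^{-16\rho^7}$. Hence at least a $\delta$ fraction of the lists lie inside $S$.

**Soundness: reduction to a norm bound.** Let the formula be unsatisfiable, and fix $f:V\to[0,1]$. Averaging $f$ over permutations of the copies changes neither its mean nor any list average. So assume that $f$ is symmetric. Put
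$$f_{\mathbf B}=f\circ\pi_{\mathbf B},\qquad N_ih(v,\beta)=\mathbb E_{\beta'}h(v\oplus_i\beta\overline{\beta'}),\qquad g=N_if_{\mathbf B}-\mathbb Ef .$$
We will prove that
$$\mathbb E_{\mathbf B,i}\|g\|_{U^8}\le\kappa.\tag{8}$$

To see that (8) suffices, take a nonempty set of grid points and single out one of them. Every other point omits one of its eight seeds. By the Gowers–Cauchy–Schwarz inequality, the expected product of $g$ over the set is at most $\|g\|_{U^8}$ in modulus. So (8) gives
$$\mathbb E\prod_{\mathbf j}\Big(1+\frac\varepsilon2g(v_{\mathbf j},\beta_{\mathbf j})\Big)\le1+2^{\rho^8}\kappa=2.$$
If the grid average of $g$ exceeds $\varepsilon$, the product is at least $e^{\varepsilon^2\rho^8/4}$, since $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$. By Markov's inequality, this happens for at most an $\varepsilon\delta$ fraction of the lists.

**Large coefficients give local words.** Expand $f(z,\alpha)=\sum_{s\in\Sigma^m}\hat f_z(s)\omega^{\langle\alpha,s\rangle}$, and let
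$$\mathrm{List}(z)=\{s\ne0:|\hat f_z(s)|\ge\tau/2\}.$$
By Parseval, this list has at most $4/\tau^2$ members.

Let $P\ne0$ be standard with $|\hat f_{\mathbf B}(P)|\ge\tau$. Set $\nu=1$ in its components $\sigma_w$. Let $\sigma(t)$ be the part of $\sigma_{(2,2,2)}$ belonging to the identity rows. Averaging over $\alpha$ in (2) gives
$$\tau-o(1)\le\mathbb E_t\Big[\,|\hat f_z(\sigma(t))|\cdot\mathbf 1\big[\forall w:\Lambda_w(t)\sigma(t)=\sigma_w(t)\big]\Big].$$
In each copy, these bounded-degree identities hold on a constant fraction of $\mathbb F^3$, and hence everywhere. So $\sigma$ is a tuple of local words, not all zero. Moreover, $\sigma(z)\in\mathrm{List}(z)$ for at least a $\tau/3$ fraction of $z\in\mathbf B$.

**The noise removes high rank.** Call a local word *$r$-light* if $\operatorname{rk}Z\le r$ throughout its block.

> **(L)** A local word that is not $27r$-light has $\operatorname{rk}Z\le r$ on only an $o(1)$ fraction of its block.

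Indeed, a subset of $\mathbb F^3$ of constant density contains a $3\times3\times3$ product set when $Q$ is large. Interpolation from that set writes every value of $Z$ as a sum of 27 terms of rank at most $r$.

The operator $N_i$ averages pullbacks under surjective linear maps, so it does not increase the $U^8$ norm. For $P$ as above, $|N_i\omega^P|$ is the indicator of an event of probability $\mathbb E\,p^{-\operatorname{rk}Z(\sigma_i)}+o(1)$. If $\sigma_i$ is not $L$-light, (L) bounds this probability by $\tau^{256}$. In that case $\|N_i\omega^P\|_{U^8}\le\tau$.

Apply Theorem 3 to $f_{\mathbf B}$ with error $\kappa/4$. Unless some nonzero $P\in\mathcal S$ has both $|\hat f_{\mathbf B}(P)|\ge\tau$ and an $L$-light $i$-th word, we get
$$\|g\|_{U^8}\le\kappa/4+M\tau+|\hat f_{\mathbf B}(0)-\mathbb Ef|.$$
The walk from a point to a block tuple and back has nontrivial eigenvalues at most $\lambda$. So the last term has mean $o(1)$.

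Suppose that (8) fails. Then such a $P$ exists for at least a $\kappa/2$ fraction of pairs $(\mathbf B,i)$. By averaging, at least a $\kappa/4$ fraction of tuples $\mathbf B$ have a single $P$ that serves at least $\tau m$ indices $i$. Call these tuples *decodable*, and let $\sigma_{\mathbf B}$ be the corresponding tuple of local words.

**Symmetry spreads the structure over the copies.** Draw $\mathbf B$ and independent points $z,z'\in\mathbf B$. Draw $s\in\mathrm{List}(z)$ and $s'\in\mathrm{List}(z')$ uniformly and independently, using 0 for an empty list.

Let $\mathcal E$ be the event that $\mathbf B$ is decodable, $s=\sigma_{\mathbf B}(z)$ and $s'=\sigma_{\mathbf B}(z')$. Then $\Pr[\mathcal E]\ge\frac\kappa4(\tau^3/12)^2=2\zeta$.

Let $\operatorname{supp}s$ be the set of nonzero copies of $s$, and put
$$I=\{i:\operatorname{rk}Z(s_i)\le L\},\qquad I'=\{i:\operatorname{rk}Z(s_i')>27L\}.$$
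A nonzero local word vanishes on an $o(1)$ fraction of its block. Together with (L), this shows that on $\mathcal E$, outside an event of probability $o(1)$,
$$\operatorname{supp}s=\operatorname{supp}s'\ne\emptyset,\qquad|I|\ge\tau m,\qquad I\cap I'=\emptyset.\tag{9}$$

The pairs $(\operatorname{supp}s,I)$ and $(\operatorname{supp}s',I')$ each take at most $4^m$ values. By the eigenvalue bound, their joint law is within $o(1)$ of the product of their marginals. Since $f$ is symmetric, the second marginal is invariant under permuting the copies. Under the product law:

- The supports are equal, nonempty and different from $[m]$ with probability at most $1/m$.
- For a fixed $j$, both (9) and $j\in I'$ hold with probability at most $1/(\tau m)$. This is because $j$ must be the only member of $I\cup\{j\}$ that lies in $I'$.

Hence, with probability at least $2\zeta-(1+m'/\tau)/m-o(1)\ge\zeta$, we have $s'=\sigma_{\mathbf B}(z')$, and the first $m'$ entries of $s'$ are nonzero with $\operatorname{rk}Z\le27L$.

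Fix the choices from the lists, and the last $m-m'$ blocks and points, so that this probability is preserved. The block prover answers with $\sigma_{\mathbf B}$ and the point prover with $s'$, replacing undefined or illegal answers arbitrarily. They win the $m'$-fold repetition of the $27L$-game with probability at least $\zeta$. This contradicts the choice of $m'$ and proves (8).

**From lists to edges.** Replace $V$ by $V\times[\Delta^2]$. Replace each list by all ways of giving its entries distinct tags. Completeness is unchanged.

For soundness, apply the result above to the average of $f$ over tags. Independent tags are distinct with probability at least $1/2$. By Hoeffding's inequality, tagging therefore raises a list average by more than $\varepsilon$ with probability at most $2e^{-2\varepsilon^2\Delta}\le\varepsilon\delta$. This proves the theorem with $2\varepsilon$ in place of $\varepsilon$. ∎

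### C.5 Proof of Theorem 5

In both parts, $\varepsilon$ is a small constant that we rescale at the end.

**Additive gains.** Take $(V,E)$ from Theorem 4, and identify $V$ with a cyclic group. Contexts are pairs $(\mathbf s,v)\in V^B\times V$. Features are pairs $(e,b)\in E\times[B]$. Feature $(e,b)$ is useful in context $(\mathbf s,v)$ exactly when $v-s_b\in e$. Put
$$q_{\max}=\lceil\delta|E|\rceil,\qquad W=Bq_{\max}\Delta|V|^B.$$

Suppose the formula is satisfiable. Choose $q_{\max}$ edges inside the small set $S$, and let $U_b$ consist of their copies $(e,b)$. The total gain of $U_b$ over all contexts is $W/B$. For each $b'\ne b$, at most an $\varepsilon$ fraction of this gain lies on contexts with $v-s_{b'}\in S$, because $s_{b'}$ is uniform. Route a context to $b$ when $b$ is the only index with $v-s_b\in S$. This gives value at least $(1-B\varepsilon)W$.

Suppose the formula is unsatisfiable, and take a bucket $D$ of density $d$. Each function $f_b(v)=\Pr_{\mathbf s}[(\mathbf s,v+s_b)\in D]$ has mean $d$. Feature $(e,b)$ contributes $\Delta|V|^B\,\mathbb E_{v\in e}f_b(v)$ to this bucket. This edge average exceeds $d+\varepsilon$ for at most $B\varepsilon q_{\max}$ features. So the bucket gains at most $(d+\varepsilon+B\varepsilon)W/B$. Summing over $B'$ buckets gives
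$$\mathrm{OPT}_{B'}\le\big(1+B'(B+1)\varepsilon\big)\,W/B .$$

**Coverage gains.** We compute two standard gap instances from the same formula.

- A set system and an integer $k$. In the satisfiable case, $k$ sets cover the universe. Otherwise, for every $x\ge0$, any $xk$ sets cover at most a $1-e^{-x}+\varepsilon$ fraction (Feige 1998; Feige, Lovász and Tetali 2004).
- A biregular label cover instance with constant alphabets and projections $\pi_{uv}$ from left labels to right labels. Its value is 1 or at most $\eta=\varepsilon^4/4$ (Arora et al. 1998; Raz 1998).

We may assume that the label cover graph has second singular value at most $\eta$. To arrange this, replace left vertices by tuples of $\lceil\eta^{-2}\rceil$ left vertices, and test a random entry of the tuple. The value is unchanged.

Features are tuples $(b,u,a,S)$, where $b\in[B]$, $u$ is a left vertex, $a$ is a left label and $S$ is a set of the system. Contexts are pairs $(v,h)$, where $v$ is a right vertex and $h$ maps right labels to $[B]$.

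The gain of $U$ in context $(v,h)$ is the average, over edges $uv$, of the fraction covered by
$$\{S:\ (b,u,a,S)\in U\text{ for some }a,b\text{ with }h(\pi_{uv}(a))=b\}.$$
Up to a common scale, these are coverage gains. The budget is $k$ times the number of left vertices, and $W=|\Omega|$.

In the satisfiable case, fix a satisfying labeling $(a_u),(a_v)$ and a cover by $k$ sets. Let $U_b$ contain $(b,u,a_u,S)$ for all $u$ and all $S$ in the cover. Context $(v,h)$ receives gain 1 from expert $h(a_v)$.

In the unsatisfiable case, fix a feasible $U$. Let $\ell_u(a,b)$ be $1/k$ times the number of its features of the form $(b,u,a,\cdot)$. The totals $\sum_{a,b}\ell_u(a,b)$ have mean at most 1. Reset $\ell_u$ to zero whenever its total exceeds $1/\varepsilon$. This affects at most an $\varepsilon$ fraction of the edges. Define
$$m_v(a',b)=\mathbb E_{u\sim v}\sum_{a:\,\pi_{uv}(a)=a'}\ell_u(a,b),\qquad Y(v,h)=\sum_{a'}m_v(a',h(a')).$$
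By concavity, the gain at $(v,h)$ is at most $1-e^{-Y}+\varepsilon$, plus the fraction of affected edges at $v$.

As a function of $v$, the average $\mathbb E_hY$ has mean at most $1/B$ and standard deviation at most $\eta/\varepsilon$. Writing $m_v(a')=\sum_bm_v(a',b)$, we also have
$$\mathbb E_v\operatorname{Var}_hY\le\mathbb E_v\sum_{a'}m_v(a')^2\le\varepsilon^{-1}\,\mathbb E_v\max_{a'}m_v(a')\le\eta/\varepsilon^2 .$$
The last step is the soundness of label cover, applied with each $u$ given label $a$ with probability $\varepsilon\sum_b\ell_u(a,b)$.

Therefore $\mathbb E(Y-1/B)_+\le\varepsilon$, and every feasible $U$ satisfies
$$\mathbb E_c\big(G_c(U)-(1-e^{-1/B})\big)_+\le3\varepsilon .$$
Summing these excesses over $B'$ subsets gives $\mathrm{OPT}_{B'}\le(1-e^{-1/B}+3B'\varepsilon)W$. ∎
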